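# Provable Subspace Tracking from Any Observable Pattern of Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tracking a piecewise constant $r$-dimensional subspace of $\mathbb R^n$ from vectors with missing entries (ST-miss), with no probability model on the missing locations. Existing complete guarantees need most entries to be observed. We replace this requirement by one inequality, called observability. Observable patterns may hide any constant fraction of each vector, need never repeat a mask, and may never reveal most pairs of coordinates together. For every pattern with a constant observability parameter, a polynomial-time algorithm detects each change and reaches accuracy $\epsilon$ within $O(r\log n)$ frames. This delay is optimal and does not depend on $\epsilon$. The algorithm makes one pass and uses $O(nr+r^2\log^2 n)$ words of memory. Conversely, without observability, either some vector cannot be completed even from the true subspace, or order $\epsilon^{-2}$ frames are needed. The result also gives a new guarantee for matrix completion (MC) from deterministic patterns.

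## I. Introduction

In ST-miss, data vectors arrive one at a time, each with some coordinates hidden. The vectors lie in a low-dimensional subspace that changes at unknown times. The task is to notice each change, learn the new subspace quickly, and fill in what was hidden.

The hidden coordinates are often far from random. An occluding object moves slowly, transmission losses come in bursts, and a scanning sensor sees only a small contiguous part of a scene. We ask which patterns permit fast tracking.

**Brief review of related work.** Narayanamurthy, Daneshpajooh and Vaswani [1] gave the first complete guarantee for ST-miss, meaning one whose hypotheses concern only the inputs. Their algorithm, NORST-miss, tolerates a missing fraction of $0.01/(\mu r)$ per column and $0.001/f^2$ per row. Here $\mu$ is the incoherence and $f$ is the condition number. Its delay is $O(r\log n\log(1/\epsilon))$. The follow-up [2] allows gradual subspace change, with missing fractions of the same order.

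A theorem of Liu et al. [3] gives exact completion when every row and column mask retains more than three quarters of the relevant energy. For heavier deterministic loss, the results we know give identifiability only, or need repeated masks, joint observation of all pairs of rows, or additional graph structure. See Sec. III.

**Contributions.** Treat $\mu$, $f$ and the other model parameters of Sec. I-C as constants.

1. We give a complete guarantee for every observable pattern (Theorem 2.1), and show that observability cannot be dropped (Theorem 2.5(a)). This answers the question in [1] of whether fewer observed entries suffice.
2. In terms of missing fractions, we allow any constant row fraction below $1$, whatever $f$ is. We allow column fraction $q/(\mu r)$ for any $q<1/2$. The value $1/2$ is sharp.
3. The delay is $O(r\log n)$ for every $\epsilon$, and we prove a matching lower bound.
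4. Each frame is read once. The memory is $O(nr)$, the size of the output, when $n\ge r\log^2n$. In this sense we answer the question in [1] about streaming without a Bernoulli model. The algorithm does iterate over a small stored sketch.

The price is a higher running time and large constants.

**Organization.** Sec. II gives the algorithm, the guarantees and the lower bounds. Sec. III compares them with earlier work, and Sec. IV concludes. The proofs are in the appendices.

### A. Notation

A prime denotes transpose, $\|\cdot\|$ the Euclidean or operator norm, $\circ$ the entrywise product, and $\dagger$ the pseudo-inverse. We write $\operatorname{avg}$ for the average over the index set under discussion. The $i$-th row of $M$ is $M^{(i)}$. The map $\operatorname{clip}_s$ replaces each singular value $\sigma$ by $\min(\sigma,s)$. The letters $C,c$ denote numerical constants.

A basis matrix has orthonormal columns. We set $\operatorname{dist}(\hat P,P)=\|(I-\hat P\hat P')P\|$. For subspaces of equal dimension this equals $\|\hat P\hat P'-PP'\|$.

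**Definition 1.1.** An $n\times r$ basis matrix $P$ is $\mu$-incoherent if $\|P^{(i)}\|^2\le\mu r/n$ for all $i$.

### B. Problem Statement

For $t=1,\dots,d$ we receive a mask $\omega_t\in\{0,1\}^n$ and the frame
$$y_t=D_t(\ell_t+\nu_t),\qquad D_t=\operatorname{diag}(\omega_t),\qquad \ell_t=P_{(t)}a_t .$$
The noise $\nu_t$ is zero except in Sec. II-C. There are unknown times $1=t_0<\dots<t_{J+1}=d+1$ such that $P_{(t)}$ equals an $n\times r$ basis matrix $P_j$ on $[t_j,t_{j+1})$. Put $\Delta_j=\operatorname{dist}(P_{j-1},P_j)$ and $\Delta_0=1$.

The masks are deterministic. Random masks independent of the $a_t$'s are covered by conditioning.

### C. Identifiability assumptions

**Definition 1.2 (coefficient model).** The $a_t$'s are independent, and for some $\eta\ge1$,
$$\mathbb E\,a_ta_t'=\Lambda,\qquad \lambda^-I\preceq\Lambda\preceq\lambda^+I,\qquad \|a_t\|^2\le\eta r\lambda^+ .$$
Put $f=\lambda^+/\lambda^-$. Let $\kappa\ge1$ satisfy $\mathbb E(x'a_t)^4\le\kappa(\lambda^+)^2$ for all unit vectors $x$ and all $t$.

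The statistical right incoherence of [1] implies this with $\eta=\mu$. One can always take $\kappa=\eta r$, and $\kappa=O(1)$ for sub-Gaussian vectors. We do not need $\kappa$ to be bounded.

**Definition 1.3 (observability).** Let $0<\gamma\le1$. A time interval $\mathcal J$ is $\gamma$-observable for $P$ if
$$\sum_{t\in\mathcal J}\|D_t(x-Pc_t)\|^2\ \ge\ \gamma\sum_{t\in\mathcal J}\|x-Pc_t\|^2\qquad\text{for all }x\in\mathbb R^n,\ c_t\in\mathbb R^r. \tag{1}$$

Thus a vector that looks like a member of the subspace through every mask must be a member. The property depends only on $\operatorname{span}(P)$. It is preserved by revealing more entries and by joining disjoint intervals.

Let $Q_t$ be the orthogonal projector onto $\operatorname{span}(D_tP)$. Put $\Pi_t=D_t-Q_t$ and $\bar\Pi=\operatorname{avg}\Pi_t$, so that $\|\Pi_tx\|=\min_c\|D_t(x-Pc)\|$. Then (1) implies
$$P'D_tP\succeq\gamma I,\qquad \bar\Pi\succeq\gamma(I-PP'),\qquad \operatorname{avg}_t\omega_{ti}\ge\gamma\ \text{ for every row }i. \tag{2}$$
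For the first inequality, take $x=0$ and a single nonzero $c_t$. For the second, take the minimizing $c_t$'s. For the third, take $x=e_i$ and $c_t=0$.

Observability holds whenever overlaps connect the masks well.

**Proposition 1.4.** Suppose every row is observed in at least a fraction $\rho$ of the frames of $\mathcal J$. Let $\Theta$ be a symmetric stochastic matrix indexed by $\mathcal J$, with second largest eigenvalue at most $1-g$, where $0<g\le1$. If $P'D_sD_tP\succeq\sigma I$ whenever $\Theta_{st}>0$, then $\mathcal J$ is $(\rho\sigma g/8)$-observable for $P$.

As in [1], max-miss-frac-col is the largest fraction of hidden entries in a frame. Likewise, max-miss-frac-row$_\alpha$ is the largest fraction hidden in one row over $\alpha$ consecutive frames.

## II. The ACT-miss algorithm and guarantees

### A. ACT-miss algorithm

We call the method the Anchored Completion Tracker (ACT-miss). It is given $r$, $\epsilon$, a batch length $\alpha$, and the bounds $\lambda^\pm,\mu,\eta,\gamma$. Rescale the data so that $\lambda^-=1$ and $\lambda^+=f$.

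**Two-batch completion.** The core routine takes disjoint batches $\mathcal J_1,\mathcal J_2$ of $\alpha$ frames each. For $u=1,2$, put
$$Y_u=\alpha^{-1/2}[y_t]_{t\in\mathcal J_u},\qquad L_u=\alpha^{-1/2}[\ell_t]_{t\in\mathcal J_u},\qquad W_u=\operatorname{avg}_{t\in\mathcal J_u}\omega_t\omega_t' .$$
The maps $\mathcal P_{\rm obs}$ and $\mathcal P_{\rm miss}$ keep, respectively, the observed and the hidden entries of a batch.

We use two continuous piecewise linear functions.

- The function $\chi$ is $0$ up to $\gamma/3$, is $1$ from $2\gamma/3$ on, and is linear in between. It acts on eigenvalues.
- The function $\Phi$ is $0$ on $[0,1/4]$, is the identity from $1/2$ on, and is linear in between. It acts on singular values.

> **Algorithm 1** (parameters $\gamma,f,\epsilon_1$). Set
> $$\delta=\frac{\gamma^2}{1300},\quad \tau=\frac{\gamma^2\delta}{12\sqrt f},\quad k=\Big\lceil\Big(\frac{4100f}{\gamma^3\tau}\Big)^2\Big\rceil,\quad K=\Big\lceil\frac{52}{\gamma^2}\log\frac{4\alpha}{\epsilon_1}\Big\rceil .$$
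> Start with $Z=0$ and $u=1$. Repeat the following round $K$ times, with $\bar u=3-u$.
>
> 1. *Covariance fill-in.* Set $S\leftarrow ZZ'$. Then apply $S\leftarrow Y_uY_u'+(\mathbf 1\mathbf 1'-W_u)\circ S$ a total of $k$ times.
> 2. *Local projectors.* Set $H\leftarrow\operatorname{avg}_{t\in\mathcal J_u}[D_t-\chi(D_tSD_t)]$.
> 3. *Imputation of the other batch.* Set $Z_0\leftarrow\alpha^{-1/2}[(H+D_t+\tau I)^{-1}y_t]_{t\in\mathcal J_{\bar u}}$.
> 4. *Polishing.* Set $Z\leftarrow Z_0$. Then apply $Z\leftarrow Z_0+\operatorname{clip}_\delta(Y_{\bar u}+\mathcal P_{\rm miss}\Phi(Z)-Z_0)$ a total of $K$ times.
> 5. Set $Z\leftarrow\operatorname{clip}_{\sqrt{2f}}(Z)$ and $u\leftarrow\bar u$.
>
> Return the matrix $\hat U$ of the top $r$ left singular vectors of $Z$.

The error in $Z_0$ has two parts. One is sampling error, which is small in operator norm but may be large in Frobenius norm. The other is inherited from the previous round through pairs of rows that are rarely seen together. Such pairs rarely enter step 2, so this part is a small multiple of the previous Frobenius error. Polishing removes the first part and enlarges the second by a bounded factor. Each round therefore halves the error without new data.

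**Anchors and extension.** We run Algorithm 1 only on a random set $\mathcal A$ of anchor rows. Each row joins $\mathcal A$ independently with probability
$$p=\min\{1,\ C\mu r\log n/(\gamma^2n)\}.$$
Write $\tilde y_t=\sqrt{2/p}\,(y_t)_{\mathcal A}$, and let $\tilde D_t$ be the restricted mask. The anchors reveal the coefficients of later frames, and all rows then follow by least squares.

> **Algorithm 2** (ACT-miss). Set $\epsilon_0=\gamma\epsilon/20$ and $\epsilon_1=\gamma\epsilon_0/(200r\sqrt{\eta f})$. Draw $\mathcal A$. Start in the update phase with $\hat P=0$. Divide time into epochs of three batches $\mathcal J_1,\mathcal J_2,\mathcal J_3$. In each epoch:
>
> 1. On $\mathcal J_1\cup\mathcal J_2$, store only $(\tilde y_t,\tilde D_t)$. Run Algorithm 1 on these with parameters $(\gamma/2,4f,\epsilon_1)$ to get $\hat U$.
> 2. On $\mathcal J_3$, store $\hat a_t=(\tilde D_t\hat U)^\dagger\tilde y_t$ and $\omega_t$, and accumulate $\sum_ty_t\hat a_t'$.
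> 3. At the end of the epoch, set $\hat X^{(i)}=(\sum_ty_{ti}\hat a_t')(\sum_t\omega_{ti}\hat a_t\hat a_t')^\dagger$ for each row $i$. Let $P^{\rm new}$ be an $n\times r$ basis matrix whose span contains that of $\hat X$.
> 4. If in the update phase, set $\hat P\leftarrow P^{\rm new}$ and enter the detect phase. Otherwise, if $\operatorname{dist}(\hat P,P^{\rm new})>2\epsilon_0$, raise an alarm and enter the update phase.
>
> After processing frame $t$, output $\hat P_{(t)}=\hat P$ and $\hat\ell_t=y_t+(I-D_t)\hat P(D_t\hat P)^\dagger y_t$.

**Memory and time.** A word holds one real number or $\log_2n$ bits. With $m=|\mathcal A|$, the algorithm stores $O(nr+m^2+m\alpha+r\alpha)$ reals and $n\alpha$ bits. When $m,\alpha=O(r\log n)$, this is $O(nr+r^2\log^2n)$ words. Since $m\le n$, it is also $O(nr\log n)$.

The amortized time per frame is $O(nr^2+Km^3+K^2m^2)$. The first term comes from solving the least squares problems directly. They have bounded condition number whenever $\epsilon$-accuracy is claimed, so iterative solvers can also be used.

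### B. Main Result: noise-free ST-miss and MC

Let $k=O(f^3\gamma^{-14})$ be the value used in the call to Algorithm 1. Define
$$\Gamma=\begin{cases}1&\text{if max-miss-frac-row}_\alpha\le1/4,\\ \min\{\kappa k,\,4^k\}&\text{otherwise.}\end{cases}$$
Thus $\Gamma$ is always bounded in terms of $f$ and $\gamma$ alone. It is polynomial in $f/\gamma$ when $\kappa=O(1)$.

**Theorem 2.1.** Consider Algorithm 2 with $\nu_t=0$ and $0<\epsilon\le\min_j\Delta_j$. Let
$$\alpha\ \ge\ C\,\Gamma\,\eta f^2\gamma^{-10}\,r\log n . \tag{3}$$
Assume that

1. the $P_j$'s are $\mu$-incoherent and the $a_t$'s satisfy Definition 1.2;
2. every interval of length $\alpha$ inside $[t_j,t_{j+1})$ is $\gamma$-observable for $P_j$;
3. $t_{j+1}-t_j\ge9\alpha$ for all $j$.

Then the following hold with probability at least $1-dn^{-10}$.

1. There are exactly $J$ alarms, and their times satisfy $t_j\le\hat t_j<t_j+6\alpha$.
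2. With $\hat t_0=0$,
$$\operatorname{dist}(\hat P_{(t)},P_{(t)})\le\begin{cases}\epsilon+\Delta_j,&t\in[t_j,\hat t_j+3\alpha),\\ \epsilon,&t\in[\hat t_j+3\alpha,t_{j+1}).\end{cases}$$
3. Whenever $D_t\hat P_{(t)}$ has rank $r$,
$$\|\hat\ell_t-\ell_t\|\le\frac{\operatorname{dist}(\hat P_{(t)},P_{(t)})}{\sigma_{\min}(D_t\hat P_{(t)})}\,\|\ell_t\|.$$
On $[\hat t_j+3\alpha,t_{j+1})$ we have $\|\hat\ell_t-\ell_t\|\le\epsilon\|\ell_t\|$.

For constant $\mu,\eta,f,\gamma$ and $\alpha$ of the order in (3), the delay is $O(r\log n)$ and the memory is $O(nr+r^2\log^2n)$ words. The time per frame is $O(nr^2)+r^3\operatorname{polylog}(n/\epsilon)$.

Incoherence affects only the cost. Every subspace is $(n/r)$-incoherent, and with that value all rows become anchors.

**Corollary 2.2 (examples).** Assumption 2 holds in each of the following cases.

(a) *Bounded fractions.* Suppose max-miss-frac-col $\le q/(\mu r)$ with $q<1/2$, and max-miss-frac-row$_\alpha\le b<1$. Then one can take $\gamma=(1-b)(1-2q)/8$.

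(b) *Scanning.* Suppose the rows form $B\ge3$ blocks, and each block $\mathcal B$ satisfies $\sum_{i\in\mathcal B}P_j^{(i)\prime}P_j^{(i)}\succeq I/(2B)$ for all $j$. Each frame shows two cyclically adjacent blocks, and the $B$ positions occur equally often in every window of length $\alpha$. Then one can take $\gamma=B^{-4}$.

(c) *Semi-random masks.* Suppose the observed set contains an i.i.d. Bernoulli($\rho$) set, where $\rho^2n\ge C\mu r\log n$ and $\rho\alpha\ge C\log n$. Then, for $d\le n^{10}$, one can take $\gamma=\rho^3/32$ with probability at least $1-n^{-10}$.

Under the hypotheses of [1], part (a) gives $\gamma\ge1/9$ and $\Gamma=1$. We may take $\alpha$ to be a constant multiple of their window length. The delay then falls from $O(f^2r\log n\log(1/\epsilon))$ to $O(f^2r\log n)$.

In part (b), only a fraction $2/B$ of each frame is seen. For large $B$, most pairs of rows are never seen together.

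For MC, add a smoothing step that keeps the last $9\alpha$ frames. When the estimate $\hat P_j$ of $P_j$ is adopted, compute $\hat P_i(D_t\hat P_i)^\dagger y_t$ for $i\in\{j-1,j\}$ and each stored frame. Keep the one that better fits the observed entries. For $j=0$ use only $\hat P_0$.

**Corollary 2.3 (MC).** In Theorem 2.1, suppose also that $\|D_tx\|^2\ge\gamma\|x\|^2$ whenever $j\ge1$, $|t-t_j|\le9\alpha$ and $x\in\operatorname{span}[P_{j-1},P_j]$. Then, on the same event, the smoothed estimates satisfy $\|\hat\ell_t-\ell_t\|\le\epsilon\|\ell_t\|$ for every $t$.

For a fixed subspace the extra hypothesis is empty. The smoothing corollary of [1] does not state such a hypothesis, but one is needed. If $P_{j-1}$ and $P_j$ differ only in rows hidden at time $t_j$, a change at $t_j$ and a change at $t_j+1$ produce the same data.

### C. Main Result: ST-miss with noise

**Corollary 2.4.** There is a quantity $C'$, polynomial in $\eta f/\gamma$, with the following property. Let the noise be arbitrary subject to
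$$\|\nu_t\|_\infty\le\frac{\epsilon}{C'r}\sqrt{\frac{\lambda^-}{n}} .$$
Under the other hypotheses of Theorem 2.1, its conclusions 1 and 2 still hold. On $[\hat t_j+3\alpha,t_{j+1})$ we have $\|\hat\ell_t-\ell_t\|\le\epsilon\|\ell_t\|+3\|\nu_t\|/\sqrt\gamma$.

### D. Lower bounds

The next result concerns a fixed subspace, $N$ noise-free frames, and arbitrary estimators. Each part holds for some i.i.d., zero-mean, element-wise bounded coefficients with $f=1$.

**Theorem 2.5.**

(a) Suppose $[1,N]$ is not $\gamma$-observable for $P$ for any $\gamma>0$. Then one of the following holds.

- Some $D_tP$ has rank below $r$, so $y_t$ does not determine a unique vector of $\operatorname{span}(P)$.
- For some $\sigma>0$ we have $P'D_tP\succeq\sigma I$ for all $t$. For each $\epsilon\le\sqrt\sigma/12$ there is then a basis $P^*$ such that accuracy $\epsilon$ with probability $2/3$, under both $P$ and $P^*$, requires $N\ge c_r\sigma/\epsilon^2$. Here $c_r>0$ depends only on $r$.

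(b) Let $n/(2\mu r)$ be an integer and let $\alpha$ be even. There are masks with column fraction $1/(2\mu r)$ and row fraction $1/2$ under which two $\mu$-incoherent subspaces at distance $1$ give identically distributed data.

(c) Let $2\le r<n$. Even with no missing entries, error below $1/2$ with failure probability at most $\beta$, for all $2$-incoherent subspaces, requires $N\ge r\log_4(1/(2\beta))$.

Part (b) shows that $q<1/2$ is sharp in Corollary 2.2(a). Part (c) shows that delay $r\log n$ is optimal for polynomially small failure probability.

For periodic masks with every $D_tP$ of rank $r$, we obtain a dichotomy. If one period is observable, a number of frames independent of $\epsilon$ suffices. Otherwise, order $\epsilon^{-2}$ frames are necessary.

## III. Detailed discussion of prior art

| Method | Missing pattern | Delay | Memory |
|---|---|---|---|
| Block power method [8], as reported in [1] | Bernoulli($\rho$), fixed subspace | $r^2\log^2n\log(1/\epsilon)/\rho^2$ | $nr$ |
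| NORST-miss [1] | $q\le0.01$, $b\le0.001/f^2$ | $r\log n\log(1/\epsilon)$ | $nr\log n$ |
| Nuclear norm on a batch, via [3] | $q<1/4$, $b<1/4$ | $r\log n$ | $nr\log n$ |
| ACT-miss | any observable pattern, including $q<1/2$, $b<1$ | $r\log n$ | $nr+r^2\log^2n$ |

Here $q$ and $b$ are constants as in Corollary 2.2(a). Memory is for tracking without smoothing.

**ST-miss and streaming PCA.** GROUSE [5], PETRELS [6] and SNIPE [7] are inexpensive per frame. Their available recovery guarantees with missing data are local or asymptotic, and use random masks.

NORST-miss keeps two advantages over our method. Its time per frame is $O(nr\log(1/\epsilon))$, and its bound for independent noise has a better dependence on $r$. We take the update and detect phases, and the least squares completion of each frame, from [1].

**MC from deterministic patterns.** The closest exact result is [3, Thm. 4.2]. It shows that nuclear norm minimization succeeds if each column mask keeps more than $3/4$ of the energy of every vector in the column space, and likewise for rows. With matrix concentration, this gives the third row of the table. So for light loss, an $\epsilon$-free delay is already implicit in [3].

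That theorem covers arbitrary matrices. We use a random right factor, and in return replace $3/4$ by any constant $\gamma>0$ in (1).

The contraction result for primePCA [4, Prop. 1] needs a row fraction of order $1/r^2$. The guarantees in [15], [16] place spectral conditions on the observation graph. Chatterjee [14] characterizes the patterns that allow asymptotically approximate completion. Pimentel-Alarcón et al. [10] give combinatorial conditions for finite and unique completability of generic matrices.

**Assembling a subspace from its projections.** Recovering a subspace as the common null space of local constraints is a known idea [9], [11]. Our $\bar\Pi$ is the aggregated projection matrix of Lei and Ross [12], and Proposition 1.4 is a quantitative relative of their overlap condition.

Those works are given the projected subspaces, or estimate each one from many samples sharing a mask. Here a mask may occur once, and so supply a single vector of an $r$-dimensional projection. Pairwise covariance estimators [4], [13] avoid repeated masks, but rely on pairs of rows being observed together. Algorithm 1 needs neither condition.

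**Random sampling.** For uniform sampling, $O(\mu nr\log n)$ entries are now known to suffice for an $n\times n$ matrix [19], [20]. Semi-random sampling is treated in [17]. We do not improve these bounds when the sampling rate tends to zero.

**Other borrowed tools.** Polishing is singular value projection [21], confined to an operator-norm ball. Completing a submatrix and extending it by regression appears, for example, in [18]. Alternating between two batches is a form of sample splitting. The new ingredient is the combination of Lemmas A.3–A.5 into a global contraction.

## IV. Conclusions and Open Questions

A constant observability parameter suffices for polynomial-time, one-pass tracking with optimal delay. Without observability, tracking with an $\epsilon$-free delay is impossible in general.

The converse is qualitative: we have not determined the best dependence on $\gamma$. Our dependence is a high-degree polynomial when the fourth moments are bounded or the row fraction is at most $1/4$. Otherwise it can be exponential. The constants were chosen for the proof, and we report no experiments.

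It remains open to improve this dependence, to match the running time of NORST-miss, and to handle outliers or gradual subspace change under (1).

## Appendix A. Proof of Theorem 2.1

We may assume $d\le n^{10}$. Below, "whp" means with probability at least $1-n^{-40}$. We use four standard facts.

**(T1)** Matrix Bernstein [22, Thm. 1.4] gives the following. Let $X_1,\dots,X_N$ be independent symmetric matrices of size at most $n^{11}$, with $\|X_i\|\le R$ and $\|\operatorname{avg}\mathbb EX_i^2\|\le V$. If $N\ge C(V/s^2+R/s)\log n$, then whp $\|\operatorname{avg}(X_i-\mathbb EX_i)\|\le s$. For positive semidefinite $X_i$, one can take $V=R\|\operatorname{avg}\mathbb EX_i\|$.

**(T2)** A Lipschitz function $h$ applied to eigenvalues keeps its Lipschitz constant in Frobenius norm. Indeed, for eigenpairs $(\lambda_i,u_i)$ of $A$ and $(\lambda_j^*,v_j)$ of $B$,
$$\|h(A)-h(B)\|_F^2=\sum_{i,j}(h(\lambda_i)-h(\lambda_j^*))^2(u_i'v_j)^2.$$
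If $h(0)=0$, the same holds for singular values, by odd extension and symmetric dilation. So $\chi$ is $(3/\gamma)$-Lipschitz and $\Phi$ is $2$-Lipschitz.

**(T3)** The map $\operatorname{clip}_s$ is the Frobenius projection onto the convex set $\{X:\|X\|\le s\}$, and so is nonexpansive.

**(T4)** For a mask $D$ and basis matrices of equal size, $\sigma_{\min}(D\hat P)\ge\sigma_{\min}(DP)-2\operatorname{dist}(\hat P,P)$. To see this, project a unit vector of $\operatorname{span}(\hat P)$ onto $\operatorname{span}(P)$.

### 1. Analysis of Algorithm 1

**Proposition A.1.** Let $\ell_t=Pa_t$ in ambient dimension at most $n$, with Definition 1.2 holding for $\lambda^-=1$ and $\lambda^+=f$. Suppose both batches are $\gamma$-observable for $P$, and (3) holds with $\Gamma$ computed from the parameters of Algorithm 1. Let $0<\epsilon_1\le1$. With probability at least $1-10n^{-40}$, the output satisfies $\operatorname{dist}(\hat U,P)\le3\epsilon_1$.

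The next four lemmas are stated in this setting. Put $\Sigma=P\Lambda P'$ and $\xi_t=\Lambda^{-1/2}a_t$. Then $\mathbb E\xi_t\xi_t'=I$ and $\|\xi_t\|^2\le\eta rf$.

For one batch, write $\Xi=\alpha^{-1/2}[\xi_t]$ and $L=P\Lambda^{1/2}\Xi$. The tangent space at $L$ is $\mathbb T=\{PB+G\Xi:P'G=0\}$.

**Lemma A.2.** With probability at least $1-2n^{-40}$, the matrix $L$ has $r$ nonzero singular values, all in $[2^{-1/2},\sqrt{2f}]$, and
$$\|\mathcal P_{\rm miss}E\|_F\le(1-\gamma^2/26)\|E\|_F\qquad\text{for all }E\in\mathbb T. \tag{4}$$

*Proof.* Apply (T1) twice with $R=V=\eta rf$ to get
$$\tfrac12I\preceq\Xi\Xi'\preceq2I,\qquad \|\operatorname{avg}(\xi_t\xi_t'-I)\otimes\Pi_t\|\le\gamma/2 .$$
The first bound gives the singular values.

Let $E=PB+G\Xi$ with $P'G=0$, and put $w=\|\mathcal P_{\rm obs}E\|_F$. Since $\Pi_t\preceq D_t$ and $\Pi_tP=0$, the second bound and (2) give
$$w^2\ge\operatorname{avg}\|\Pi_tG\xi_t\|^2\ge\operatorname{tr}(G'\bar\Pi G)-\tfrac\gamma2\|G\|_F^2\ge\tfrac\gamma2\|G\|_F^2\ge\tfrac\gamma4\|G\Xi\|_F^2 .$$
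Also,
$$\sqrt\gamma\|B\|_F\le\|\mathcal P_{\rm obs}(PB)\|_F\le w+\|G\Xi\|_F\le3w/\sqrt\gamma.$$
Hence $\|E\|_F^2=\|B\|_F^2+\|G\Xi\|_F^2\le13w^2/\gamma^2$, which implies (4). ∎

**Lemma A.3 (polishing).** Let $L$ satisfy the conclusions of Lemma A.2. Suppose $Z_0=Z^\circ+F$, where $\|Z^\circ-L\|\le\delta$ and $F$ is arbitrary. Then step 4 returns $Z$ with
$$\|Z-L\|_F\le\epsilon_1/4+157\gamma^{-2}\|F\|_F .$$

*Proof.* We first show that $\|E\|\le1/5$ implies
$$\|\Phi(L+E)-L-\mathcal P_{\mathbb T}E\|_F\le12\|E\|\,\|E\|_F. \tag{5}$$
Put $X=L+E$. By Weyl's inequality, $\sigma_r(X)\ge1/2$ and $\sigma_{r+1}(X)\le1/4$. So $\Phi(X)$ is the best rank-$r$ approximation of $X$.

Let $U_\perp,V_\perp$ project onto the complements of the column and row spaces of $L$. Define $\hat U_\perp,\hat V_\perp$ in the same way for $\Phi(X)$. Then $X-\Phi(X)=\hat U_\perp X\hat V_\perp$ and $E-\mathcal P_{\mathbb T}E=U_\perp EV_\perp$. Therefore
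$$\Phi(X)-L-\mathcal P_{\mathbb T}E=\big(U_\perp EV_\perp-\hat U_\perp E\hat V_\perp\big)-(\hat U_\perp L)L^\dagger(L\hat V_\perp).$$
By Eckart–Young, both $\|\hat U_\perp L\|$ and $\|L\hat V_\perp\|$ are at most $2\|E\|$, and $\|L\hat V_\perp\|_F\le2\|E\|_F$. Since $\|L^\dagger\|\le\sqrt2$,
$$\|\hat U_\perp-U_\perp\|=\|\hat U_\perp LL^\dagger\|\le2\sqrt2\|E\|,$$
and the same holds for $V$. Each of the two terms above thus has Frobenius norm at most $4\sqrt2\|E\|\|E\|_F$. This proves (5).

Each polishing update ends with a projection onto the ball $\{X:\|X-Z_0\|\le\delta\}$. This ball contains $L+F$. For an iterate $Z$, put $E=Z-L-F$, so that $\|E\|\le2\delta$. Let $E^+$ be the same quantity for the next iterate. By (T3), (T2), (4) and (5),
$$\begin{aligned}\|E^+\|_F&\le\|\mathcal P_{\rm miss}(\Phi(Z)-L)\|_F+\|F\|_F\\&\le\|\mathcal P_{\rm miss}(\Phi(L+E)-L)\|_F+3\|F\|_F\\&\le(1-\gamma^2/26+24\delta)\|E\|_F+3\|F\|_F\\&\le(1-\gamma^2/52)\|E\|_F+3\|F\|_F .\end{aligned}$$
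Initially $\|E\|_F\le\delta\sqrt\alpha$. After $K$ updates, $\|E\|_F\le\epsilon_1/4+156\gamma^{-2}\|F\|_F$. Adding $\|F\|_F$ proves the lemma. ∎

Let $S^\circ,H^\circ,Z^\circ$ be the results of steps 1–3 when the input $Z$ is the true $L_u$. These reference matrices are used only in the analysis. For each $u$, they are the same in every round.

**Lemma A.4 (reference run).** For each $u$, $\|Z^\circ-L_{\bar u}\|\le\delta$ with probability at least $1-3n^{-40}$.

*Proof.* Put $\zeta=\gamma^3\delta/24$, which is a constant multiple of $\gamma^5$. Drop the subscript $u$.

*Step 1: $\|S^\circ-\Sigma\|\le\zeta$.* Let $\bar W=\mathbf 1\mathbf 1'-W$ and $G=\sum_{l=0}^{k-1}\bar W^{\circ l}$, where $\bar W^{\circ0}=\mathbf 1\mathbf 1'$. The fill-in step returns
$$S=G\circ YY'+\bar W^{\circ k}\circ ZZ',\qquad\text{and}\qquad G\circ W+\bar W^{\circ k}=\mathbf 1\mathbf 1'. \tag{6}$$
Hence
$$S^\circ-\Sigma=G\circ(YY'-W\circ\Sigma)+\bar W^{\circ k}\circ(LL'-\Sigma).$$

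For symmetric $X$, put $\bar D_t=I-D_t$ and note that
$$\bar W\circ X=\operatorname{avg}(X-D_tXD_t)=\operatorname{avg}(\bar D_tX+X\bar D_t-\bar D_tX\bar D_t).$$
Let $b=\|\operatorname{avg}\bar D_t\|$ be the largest missing fraction in a row. Since $\pm\bar D_tX\bar D_t\preceq\|X\|\bar D_t$, we get $\|\bar W\circ X\|\le\beta\|X\|$ with $\beta=\min(2,3b)$. So
$$\|S^\circ-\Sigma\|\le\Big(\sum_{l=0}^k\beta^l\Big)\max\{\|YY'-W\circ\Sigma\|,\ \|LL'-\Sigma\|\}.$$
The sum is at most $4$ if $b\le1/4$, and at most $2^{k+1}$ in general. Both deviations fall under (T1) with $R=\eta rf$ and $V=\eta rf^2$. By (3), this proves Step 1 when $\Gamma=1$ or $\Gamma=4^k$.

For $\Gamma=\kappa k$, write $S^\circ=\operatorname{avg}X_t$, where
$$X_t=B_t\circ\ell_t\ell_t',\qquad B_t=G\circ\omega_t\omega_t'+\bar W^{\circ k}.$$
The entries of $B_t$ lie in $[0,k+1]$ and average to $1$ over $t$. Thus $\mathbb ES^\circ=\Sigma$, $\|X_t\|\le\|X_t\|_F\le(k+1)\eta rf$, and $\operatorname{avg}_tB_{t,ij}^2\le k+1$. For a unit vector $x$, Cauchy–Schwarz and the fourth moment bound give
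$$\operatorname{avg}\mathbb E\|X_tx\|^2=\operatorname{avg}\sum_i\mathbb E\Big[\ell_{ti}^2\Big(\sum_jB_{t,ij}x_j\ell_{tj}\Big)^2\Big]\le\kappa f^2\sum_i\|P^{(i)}\|^2(k+1)=\kappa f^2r(k+1).$$
Now (T1) and (3) prove Step 1 in this case as well.

*Step 2: the local projectors.* By (2), $\Sigma_t=D_t\Sigma D_t$ has $r$ nonzero eigenvalues, all at least $\gamma$. Since $\zeta\le\gamma/3$, the matrix $\chi(D_tS^\circ D_t)$ is the projector onto the top $r$ eigenvectors of $D_tS^\circ D_t$. The other eigenvalues lie in $[-\zeta,\zeta]$.

So $\hat\Pi_t=D_t-\chi(D_tS^\circ D_t)$ satisfies $\|\hat\Pi_t\Sigma_t\|\le2\zeta$. It follows that
$$\|\hat\Pi_t-\Pi_t\|=\|\hat\Pi_t\Sigma_t\Sigma_t^\dagger\|\le\frac{2\zeta}\gamma,\qquad \|\hat\Pi_tP\Lambda^{1/2}\|^2=\|\hat\Pi_t\Sigma_t\Sigma_t^\dagger\Sigma_t\hat\Pi_t\|\le\frac{4\zeta^2}\gamma .$$
Averaging gives $\|H^\circ-\bar\Pi\|\le\gamma^2/4$ and $\|H^\circ P\Lambda^{1/2}\|\le\gamma^2\delta/12$.

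*Step 3: imputation.* Let $t\in\mathcal J_{\bar u}$. The norm of a sum of two orthogonal projectors is at most one plus the norm of their product. So
$$\|PP'+\bar D_t\|\le1+\sqrt{1-\gamma}\le2-\gamma/2 .$$
Hence $\bar\Pi+D_t\succeq\gamma(2I-PP'-\bar D_t)\succeq\frac{\gamma^2}2I$, and so $H^\circ+D_t\succeq\frac{\gamma^2}4I$.

The imputed vector $z_t^\circ=(H^\circ+D_t+\tau I)^{-1}y_t$ satisfies $z_t^\circ-\ell_t=A_t\xi_t$, where
$$A_t=-(H^\circ+D_t+\tau I)^{-1}(H^\circ+\tau I)P\Lambda^{1/2},\qquad \|A_t\|\le\frac4{\gamma^2}\Big(\frac{\gamma^2\delta}{12}+\tau\sqrt f\Big)=\frac{2\delta}3 .$$
The only randomness in $A_t$ comes from batch $u$. Condition on that batch and apply (T1) to the matrices $(2\delta/3)^{-2}A_t\xi_t\xi_t'A_t'$, with $s=1$. Whp, $\|Z^\circ-L_{\bar u}\|^2\le2(2\delta/3)^2\le\delta^2$. ∎

**Lemma A.5 (contraction).** Assume the conclusions of Lemmas A.2 and A.4 for both batches. For every input $Z$ with $\|Z\|\le\sqrt{2f}$, steps 1–3 return $Z_0$ with
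$$\|Z_0-Z^\circ\|_F\le\frac{13f}{\tau\gamma\sqrt k}\,\|Z-L_u\|_F .$$

*Proof.* Let $\Upsilon=ZZ'-L_uL_u'$, so that $\|\Upsilon\|_F\le3\sqrt f\|Z-L_u\|_F$. By (6), $S-S^\circ=\bar W^{\circ k}\circ\Upsilon$. Since $w(1-w)^{2k}\le1/(2k)$ on $[0,1]$,
$$\operatorname{avg}_{t\in\mathcal J_u}\|D_t(S-S^\circ)D_t\|_F^2=\sum_{i,j}W_{ij}(1-W_{ij})^{2k}\Upsilon_{ij}^2\le\frac{\|\Upsilon\|_F^2}{2k}.$$
No lower bound on $W_{ij}$ is used here. By (T2), $\|H-H^\circ\|_F\le3\|\Upsilon\|_F/(\gamma\sqrt{2k})$.

We always have $\chi(D_tSD_t)\preceq D_t$, so $H\succeq0$. The imputed vectors satisfy
$$z_t-z_t^\circ=(H+D_t+\tau I)^{-1}(H^\circ-H)z_t^\circ .$$
Therefore $\|Z_0-Z^\circ\|_F\le\tau^{-1}\|H-H^\circ\|_F\|Z^\circ\|$. Finally, $\|Z^\circ\|\le\sqrt{2f}+\delta\le2\sqrt f$. Multiplying these bounds proves the lemma. ∎

*Proof of Proposition A.1.* Fix the events of Lemmas A.2 and A.4 for both batches. Lemmas A.3 and A.5 are then deterministic, so they apply to iterates that depend on all the data.

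Let $e_l$ be the Frobenius error after round $l$, measured against the batch just imputed. Step 5 does not increase it, by (T3). Taking $F=Z_0-Z^\circ$ gives
$$e_{l+1}\le\frac{\epsilon_1}4+\frac{157\cdot13f}{\tau\gamma^3\sqrt k}\,e_l\le\frac{\epsilon_1}4+\frac{e_l}2 . \tag{7}$$
Since $e_0=\|L_1\|_F\le\sqrt{2fr}$, we get $e_K\le\epsilon_1$. For the last batch $L$, Eckart–Young gives $\|(I-\hat U\hat U')L\|\le2\epsilon_1$. Hence $\operatorname{dist}(\hat U,P)\le2\sqrt2\,\epsilon_1$. ∎

### 2. Anchors and extension

Let $P_{\mathcal A}$ consist of the rows of $P$ indexed by $\mathcal A$.

**Lemma A.6.** Let $P$ be $\mu$-incoherent, and let a batch be $\gamma$-observable for $P$. With probability at least $1-4n^{-40}$:

- $|\mathcal A|\le2pn$;
- $\frac12I\preceq P_{\mathcal A}'P_{\mathcal A}/p\preceq2I$;
- the batch restricted to $\mathcal A$ is $(\gamma/2)$-observable for $\operatorname{span}(P_{\mathcal A})$.

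*Proof.* The case $p=1$ is trivial. Otherwise put $\theta_i=\mathbf 1\{i\in\mathcal A\}/p$. The first two claims follow from (T1), applied to $\theta_i$ and to $n\theta_iP^{(i)\prime}P^{(i)}$.

For the third claim, we may assume $\operatorname{avg}c_t=0$ in (1), by absorbing the mean into $x$. Such sequences $c=(c_t)$ form a space of dimension at most $r\alpha\le n^{11}$. Give it the norm $\|c\|^2=\operatorname{avg}\|c_t\|^2$.

Put $u_{it}=P^{(i)}c_t$ and $\rho_i=\operatorname{avg}_t\omega_{ti}\ge\gamma$. Define the quadratic forms $s_i(c)=\operatorname{avg}_tu_{it}^2$ and
$$h_i(c)=\min_{x_i}\operatorname{avg}_t(\omega_{ti}-\tfrac\gamma2)(x_i-u_{it})^2=\operatorname{avg}_t(\omega_{ti}-\tfrac\gamma2)u_{it}^2-\frac{(\operatorname{avg}_t\omega_{ti}u_{it})^2}{\rho_i-\gamma/2}.$$
By Cauchy–Schwarz, the last fraction is at most $2\operatorname{avg}_t\omega_{ti}u_{it}^2$. Thus $|h_i|\le2s_i$. Also, $s_i(c)\le\frac{\mu r}n\|c\|^2$ and $\sum_is_i(c)=\|c\|^2$. By (1),
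$$\sum_ih_i(c)\ge\tfrac\gamma2\min_x\operatorname{avg}\|x-Pc_t\|^2=\tfrac\gamma2\|c\|^2 .$$

Apply (T1) to the two families of positive semidefinite forms $n\theta_i(h_i+2s_i)$ and $2n\theta_is_i$, with $R=4\mu r/p$, $V=4R$ and $s=\gamma/4$. The choice of $p$ permits this. Subtracting shows that $\sum_i\theta_ih_i$ is within $\gamma/2$ of $\sum_ih_i$ in operator norm. Hence $\sum_{i\in\mathcal A}h_i(c)\ge0$ for all $c$. This is (1) on $\mathcal A$ with parameter $\gamma/2$. ∎

Call an epoch *clean* if it lies inside some $[t_j,t_{j+1})$.

**Lemma A.7.** In a clean epoch with subspace $P$, we have $\operatorname{dist}(P^{\rm new},P)\le0.96\,\epsilon_0$ with probability at least $1-(n+22)n^{-40}$.

*Proof.* Condition on a set $\mathcal A$ for which Lemma A.6 holds in all three batches. Write $\sqrt{2/p}\,P_{\mathcal A}=\tilde PM$, where $\tilde P$ is a basis matrix and $I\preceq M\preceq2I$.

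The coefficients $Ma_t$ satisfy Definition 1.2 with bounds $1$ and $4f$, and with the same $\eta$ and $\kappa$. Restriction does not increase the row fraction. So Proposition A.1 applies with parameters $(\gamma/2,4f)$ and gives $\operatorname{dist}(\hat U,\tilde P)\le3\epsilon_1$.

The matrix $O=\hat U'\tilde PM$ has singular values in $[1/2,2]$. For $t\in\mathcal J_3$, (T4) gives $\sigma_{\min}(\tilde D_t\hat U)\ge\sqrt\gamma/2$. Thus $\hat a_t=Oa_t+w_t$, where
$$w_t=(\tilde D_t\hat U)^\dagger\tilde D_t(I-\hat U\hat U')\tilde PMa_t,\qquad \|w_t\|\le w:=12\epsilon_1\sqrt{\eta rf/\gamma}\le0.06\sqrt\gamma .$$

For each row $i$, (T1) and (2) give $\frac\gamma2I\preceq\operatorname{avg}\omega_{ti}a_ta_t'\preceq2fI$ whp. Put $\hat A_i=\alpha^{-1/2}[\omega_{ti}\hat a_t]$ and $E_i=\alpha^{-1/2}[\omega_{ti}w_t]$. Then $\|E_i\|\le w$ and
$$\sigma_r(\hat A_i)\ge\tfrac12\sqrt{\gamma/2}-w\ge\sqrt\gamma/4.$$

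Let $X=PO^{-1}$, so that $\|X\|_F\le2\sqrt r$. The scaled observations in row $i$ equal $X^{(i)}(\hat A_i-E_i)$. Therefore $\hat X^{(i)}=X^{(i)}(I-E_i\hat A_i^\dagger)$, and
$$\|\hat XO-P\|\le2\|\hat X-X\|_F\le2\cdot\frac{4w}{\sqrt\gamma}\cdot2\sqrt r=0.96\,\epsilon_0 .$$
Since $\operatorname{span}(P^{\rm new})$ contains the columns of $\hat XO$, the lemma follows. ∎

### 3. Detection and tracking

By a union bound, Lemma A.7 holds in all clean epochs with probability at least $1-dn^{-10}$. Work on this event. The first epoch is clean, so $\hat P$ is within $\epsilon_0$ of $P_0$ at time $3\alpha$.

Once $\hat P$ is within $\epsilon_0$ of $P_{j-1}$, every later epoch that ends before $t_j$ has $\operatorname{dist}(\hat P,P^{\rm new})\le2\epsilon_0$. No such epoch raises an alarm.

The first two epochs that start at or after $t_j$ end before $t_j+6\alpha$ and $t_j+9\alpha$, respectively. Both are clean. An epoch straddling $t_j$ may raise an alarm. If none does, the first clean epoch does, because
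$$\operatorname{dist}(\hat P,P^{\rm new})\ge\Delta_j-2\epsilon_0>2\epsilon_0.$$
In either case, the epoch after the alarm is clean, and its estimate is adopted at time $\hat t_j+3\alpha<t_{j+1}$. Until then the old estimate is kept. Induction on $j$ proves conclusions 1 and 2.

For conclusion 3, put $\Psi=I-\hat P\hat P'$. The vector $\hat\ell_t$ minimizes $\|\Psi x\|$ among vectors $x$ with $D_tx=y_t$. So $e=\hat\ell_t-\ell_t$ is supported on the hidden coordinates, and $-\Psi e$ is an orthogonal projection of $\Psi\ell_t$. Hence
$$\sigma_{\min}^2(D_t\hat P)\|e\|^2=(1-\|\bar D_t\hat P\|^2)\|e\|^2\le\|\Psi e\|^2\le\operatorname{dist}(\hat P,P_{(t)})^2\|\ell_t\|^2 .$$
After adoption, (T4) gives $\sigma_{\min}(D_t\hat P)\ge\sqrt\gamma/2$. Thus $\|e\|\le2\epsilon_0\|\ell_t\|/\sqrt\gamma\le\epsilon\|\ell_t\|$.

The resource bounds follow from Sec. II-A and $|\mathcal A|\le2pn$. ∎

## Appendix B. Proofs of Proposition 1.4 and the corollaries

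*Proof of Proposition 1.4.* Put $w_t=D_t(x-Pc_t)$ and $\mathcal E=\operatorname{avg}\|w_t\|^2$. Put $\bar c=\operatorname{avg}c_t$ and $\mathcal V=\operatorname{avg}\|c_t-\bar c\|^2$.

We have $D_sD_tP(c_s-c_t)=D_sD_t(w_t-w_s)$. So $\sigma\|c_s-c_t\|^2\le2\|w_s\|^2+2\|w_t\|^2$ whenever $\Theta_{st}>0$. The spectral gap then gives
$$2g\mathcal V\le\operatorname{avg}_s\sum_t\Theta_{st}\|c_s-c_t\|^2\le4\mathcal E/\sigma .$$
Next,
$$\rho\|x-P\bar c\|^2\le\operatorname{avg}\|D_t(x-P\bar c)\|^2\le2\mathcal E+2\mathcal V\le6\mathcal E/(g\sigma).$$
Therefore $\operatorname{avg}\|x-Pc_t\|^2=\|x-P\bar c\|^2+\mathcal V\le8\mathcal E/(\rho g\sigma)$. ∎

*Proof of Corollary 2.2.* We apply Proposition 1.4 in each case.

(a) Two masks together hide at most $2qn/(\mu r)$ rows. So $P_j'D_sD_tP_j\succeq(1-2q)I$. Take $\Theta=\mathbf 1\mathbf 1'/\alpha$, $g=1$ and $\rho=1-b$.

(b) Put $\Theta_{st}=B/(2\alpha)$ when frames $s$ and $t$ have adjacent positions, and $0$ otherwise. The nonzero eigenvalues are among the numbers $\cos(2\pi l/B)$, so $g=8/B^2$ is valid. Adjacent positions share a block, so $\sigma=1/(2B)$. Also $\rho=2/B$.

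(c) Apply (T1) and a union bound to the Bernoulli subset. It has $P_j'D_sD_tP_j\succeq\frac{\rho^2}2I$ for all $s,t\in[t_j,t_{j+1})$. Each of its rows is observed in at least a fraction $\rho/2$ of each window. Take $\Theta$ as in (a). Revealing further entries preserves (1). ∎

*Proof of Corollary 2.3.* The buffer contains every frame from $t_j$ up to the adoption of $\hat P_j$. Each stored frame belongs to $P_{j-1}$ or $P_j$. Frames that are never smoothed are covered by Theorem 2.1.

Let $x$ be the selected estimate of a stored frame. The correct candidate has residual at most $\epsilon_0\|\ell_t\|$, so $\|D_t(x-\ell_t)\|\le\epsilon_0\|\ell_t\|$. By (T4), $\|x\|\le2\|\ell_t\|/\sqrt\gamma$.

Let $\bar x$ be the projection of $x$ onto $\operatorname{span}[P_{j-1},P_j]$, or onto $\operatorname{span}(P_0)$ if $j=0$. Then $\|x-\bar x\|\le2\epsilon_0\|\ell_t\|/\sqrt\gamma$, and
$$\sqrt\gamma\|\bar x-\ell_t\|\le\|D_t(\bar x-\ell_t)\|\le3\epsilon_0\|\ell_t\|/\sqrt\gamma .$$
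Hence $\|x-\ell_t\|\le5\epsilon_0\|\ell_t\|/\gamma\le\epsilon\|\ell_t\|$. ∎

*Proof of Corollary 2.4.* After rescaling, put $v=\sqrt n\max_t\|\nu_t\|_\infty\le1$. Let $C''$ denote quantities polynomial in $\eta f/\gamma$. Keep all events and reference matrices as defined from the noise-free data. Add the event that the noise-free anchor matrices satisfy $\|Y_u\|\le C\sqrt f$, which holds whp by (T1).

Since $|\mathcal A|\le2pn$, each anchor frame changes by at most $2v$ in norm. So $Y_u$ changes by at most $2v$ in Frobenius norm. For a given input $Z$, the matrix $S$ then changes by at most $Ck\sqrt f\,v$, by (6). By (T2), $H$ changes by at most $3/\gamma$ times this.

The bound of Lemma A.5 therefore gains a term $C''v$, which includes $2v/\tau$ from the noise in step 3. Each polishing update gains $2v$. Thus (7) gains $C''v$, and $e_K\le\epsilon_1+C''v$.

In Lemma A.7, replace $\epsilon_1$ by this value and add $4v/\sqrt\gamma$ to $w$. The noise in the regression targets adds at most $4v/\sqrt\gamma$ to $\|\hat X-X\|_F$. For $C'$ large enough, the singular value bounds there are unaffected, and
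$$\operatorname{dist}(P^{\rm new},P)\le0.96\,\epsilon_0+C''rv\le\epsilon_0 .$$
The detection argument is unchanged. After adoption, the linear map $y_t\mapsto\hat\ell_t$ has norm at most $3/\sqrt\gamma$, which gives the last claim. ∎

## Appendix C. Proof of Theorem 2.5

(a) Both sums in (1) are positive semidefinite forms on a finite-dimensional space. If (1) fails for every $\gamma>0$, there are $x$ and $(c_t)$ that make the left sum zero and the right sum positive. If all $D_tP$ have rank $r$, then $x\notin\operatorname{span}(P)$. After absorbing $PP'x$ into the $c_t$'s and scaling,
$$P'x=0,\qquad\|x\|=1,\qquad D_tx=D_tPc_t,\qquad\|c_t\|\le\sigma^{-1/2}.$$

Choose an acute angle $\theta$ with $\sin\theta=3\epsilon$. Form $P^*$ by replacing the first column $p_1$ of $P$ by $p_1\cos\theta+x\sin\theta$. Then $\operatorname{dist}(P^*,P)=3\epsilon$, and $D_tP^*=D_tPM_t$ with
$$M_t=I+\big((\cos\theta-1)e_1+c_t\sin\theta\big)e_1',\qquad\|M_t-I\|\le6\epsilon/\sqrt\sigma\le1/2 .$$

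Let the entries of $a_t$ be independent with density $\frac{15}{16}(1-s^2)^2$ on $[-1,1]$. The square root $\psi$ of their joint density is Lipschitz and compactly supported. The root density of $M_ta_t$ is $|\det M_t|^{-1/2}\psi(M_t^{-1}\cdot)$. It is therefore within $C_r\|M_t-I\|$ of $\psi$ in $L^2$, where $C_r$ depends only on $r$.

Squared Hellinger distance is subadditive over independent frames, and it does not increase under the maps $D_tP$. So the two laws of the data are within total variation distance $6C_r\epsilon\sqrt{N/\sigma}$. No estimate is within $\epsilon$ of both subspaces. Success probability $2/3$ under both thus forces this distance to be at least $1/3$, which gives the bound on $N$.

(b) We adapt the sign-flip example of [4, Sec. 2.2]. Let the columns of $P$ be the normalized indicators of $r$ disjoint sets of size $n/(\mu r)$. Split the first set into two halves, and form $P^*$ by negating one half. Both matrices are $\mu$-incoherent, and their distance is $1$.

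Hide the two halves alternately, and let $a_t$ have independent uniform signs. Through either mask, passing from $P$ to $P^*$ at most negates the first coefficient. This leaves the law of the data unchanged.

(c) Let $F$ be the orthogonal $r\times r$ discrete cosine matrix, whose entries are at most $\sqrt{2/r}$ in absolute value. Let $a_t=\pm\sqrt r\,Fe_l$, with the sign and $l\in\{1,\dots,r\}$ uniform and independent. Then $\Lambda=I$, and each entry of $a_t$ has square at most $2$.

Let $u_0,\dots,u_r$ be distinct columns of the $n\times n$ discrete cosine matrix. The bases
$$P=[u_1,u_2,\dots,u_r]F',\qquad P^*=[u_0,u_2,\dots,u_r]F'$$
are $2$-incoherent and at distance $1$. With probability $(1-1/r)^N\ge4^{-N/r}$, the index $l=1$ is never drawn. The two data sets then coincide, and the estimator fails for at least one subspace. Hence $2\beta\ge4^{-N/r}$. ∎
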